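# Quantile Regression Learning with Non-Crossing Regularizers: Characterization and Limits on the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile curves fitted one level at a time may cross. We ask which convex regularizers, with compact sublevel sets, exclude this under the pinball loss for every sample and every regularization parameter, and what the guarantee costs. We prove that they are exactly the submodular ones. If such a regularizer and its parameter are chosen without using the responses, then with $m$ random inputs in $[0,1]^n$ the worst-case mean absolute error at the sample points is at least of order $\max\{m^{-2/(n+4)},m^{-1/n}\}$. This holds even when the quantile function is known to be a quadratic polynomial. Under standard density bounds, an explicit regularizer attains this order for all $C^2$ quantile functions, up to a factor $(\log m)^{1/4}$ when $n=4$. We also show that the coefficient-based $l^q$ scheme crosses on some sample for every continuous strictly positive definite kernel.

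## 1 Introduction

Let $X=[0,1]^n$, and let $z=\{(x_i,y_i)\}_{i=1}^m$ be independent observations from a distribution $\rho$ on $X\times\mathbb R$ with marginal $\rho_X$. For $0<\tau<1$ we wish to learn $f_{\rho,\tau}(x)$, the $\tau$-quantile of $\rho(\cdot|x)$. With the $\varepsilon$-insensitive pinball loss

$$\psi_\tau^{(\varepsilon)}(u)=(1-\tau)(u-\varepsilon)_++\tau(-u-\varepsilon)_+,\qquad \varepsilon\ge0,$$

a regularized learning scheme has the form

$$f_{z,\tau}\in\arg\min_f\Big\{\frac1m\sum_{i=1}^m\psi_\tau^{(\varepsilon)}(f(x_i)-y_i)+\lambda\Omega(f)\Big\}.\tag{1}$$

The ordinary pinball loss is the case $\varepsilon=0$. The choice $\Omega(f)=\|f\|_K^2$, the squared norm of a reproducing kernel Hilbert space $H_K$, is analyzed in [12, 16]. Sun, Li and Sun [13] obtain learning rates for the coefficient regularizer

$$\Omega(f)=\min\Big\{m^{q-1}\sum_{i=1}^m|\alpha_i|^q:\ f=\sum_{i=1}^m\alpha_iK(\cdot,x_i)\Big\},\qquad 1\le q\le2.\tag{2}$$

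Their motivation is the freedom to adapt both the kernel and the norm to the problem. They work at one level $\tau$. The true quantile functions, however, increase with $\tau$, and fitted curves describe a conditional distribution only if they do the same. Can the freedom in choosing $\Omega$ guarantee this? If so, how fast can the resulting scheme learn?

Crossing is usually prevented by restricting the model [9], by joint constraints [2, 14], or by sorting the fitted curves [6]. Recently Ghoshal and Chatterjee [7] proved that submodular penalties, such as total variation, need none of these devices. They also exhibited crossing for second-order trend filtering. To our knowledge, neither a converse nor the statistical cost of the property has been established.

We prove the converse and determine the cost. For smooth targets, the best order of the error at the sample points is

$$m^{-2/(n+4)}\quad(n\le3),\qquad m^{-1/n}\quad(n\ge5),$$

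and it is $m^{-1/4}$ up to a logarithmic factor for $n=4$. The first exponent is a nonlinear form of the classical saturation of positive approximation methods [10]. The second has a different cause: a submodular penalty that is small near affine functions must also be small near a family of functions rich enough to fit the noise. Dimension four also appears in the upper bounds of Green, Balakrishnan and Tibshirani [8] for least squares Laplacian smoothing. Our lower bounds hold for all non-crossing regularizers at once.

Section 2 states the results and Section 3 proves the characterization. The lower bounds are proved in Section 4 and the upper bound in Section 5.

## 2 Assumptions and Main Results

We write $\vee,\wedge$ for the pointwise maximum and minimum, $\pi(f)=(-1)\vee(f\wedge1)$ for the projection operator, and

$$\|f\|_{\mathbf x}=\frac1m\sum_{i=1}^m|f(x_i)|.$$

**Definition 1.** A *regularizer* is a convex function $\Omega:\mathbb R^X\to[0,\infty]$, not identically $\infty$, whose sublevel sets are compact under pointwise convergence. It is *submodular* if for all $f,g$

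$$\Omega(f\vee g)+\Omega(f\wedge g)\le\Omega(f)+\Omega(g).\tag{3}$$

Compactness ensures that (1) has a solution. Examples of regularizers are $\|f\|_K^2$ and the penalty (2) with given centers, both set to $\infty$ outside their hypothesis spaces. Any proper, nonnegative, convex and pointwise lower semicontinuous penalty on a set $\{|f|\le B\}$ is another example.

**Definition 2.** Fix $\varepsilon\ge0$. A regularizer is *non-crossing* if for every finite sample in $X\times\mathbb R$ (repeated inputs allowed), every $\lambda>0$ and all $\tau<\tau'$, there are solutions of (1) with $f_{z,\tau}(x_i)\le f_{z,\tau'}(x_i)$ for all $i$.

**Theorem 1.** *For each $\varepsilon\ge0$, a regularizer is non-crossing if and only if it is submodular. In that case (1) has a largest solution, whose value at every point of $X$ is nondecreasing in $\tau$ and in each $y_i$.*

The new implication is necessity. Sufficiency follows the argument of Topkis [15], and was established for the pinball loss in [7]. For a non-crossing regularizer, $f_{z,\tau}$ will denote the largest solution.

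For the lower bounds, fix $\tau$ and a noise variable $\zeta$ with a density $\varphi$ supported in $[-\frac12,\frac12]$. Assume that $\sqrt\varphi$ is Lipschitz on $\mathbb R$, $\varphi(0)>0$ and $\Pr(\zeta\le0)=\tau$. Let $\mathcal P_k$ be the set of polynomials of degree at most $k$ with $|p|\le\frac12$ on $X$. Under $E_p$, the inputs are uniform on $X$ and $y_i=p(x_i)+\zeta_i$, with independent copies $\zeta_i$ of $\zeta$. Thus $f_{\rho,\tau}=p$.

**Theorem 2.** *There are $c,\varepsilon_0>0$, depending only on $n,\tau,\varphi$, with the following property. Choose a non-crossing regularizer $\Omega$, a parameter $\lambda>0$ and $\varepsilon\in[0,\varepsilon_0]$. They may depend on $m$, $\tau$, $\varphi$ and the inputs $x_1,\dots,x_m$, but not on the responses. Then*

$$\sup_{p\in\mathcal P_2}E_p\|f_{z,\tau}-p\|_{\mathbf x}\ge c\,m^{-2/(n+4)},\tag{4}$$

$$\sup_{p\in\mathcal P_1}E_p\|f_{z,\tau}-p\|_{\mathbf x}\ge c\,m^{-1/n}.\tag{5}$$

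*Inequality (4) also holds in the norm of $L^1_{\rho_X}$, and with $\pi(f_{z,\tau})$ in place of $f_{z,\tau}$.*

As usual, the choices are assumed to make $f_{z,\tau}(x)$ jointly measurable. The theorem covers, for instance, Laplacian, $q$-Laplacian and total variation penalties on any weighted graph built from the inputs, taken on a set $\{|f|\le B\}$.

For the upper bound, divide $X$ into $N^n$ equal cubes $Q$. If $f$ has a constant value $f_Q$ on each cube, put

$$\Omega_N(f)=\int_Xf^2\,dx+N^{2-n}\sum_{Q\sim Q'}(f_Q-f_{Q'})^2,\tag{6}$$

where the sum runs over unordered pairs of cubes with a common face. Put $\Omega_N(f)=\infty$ otherwise. A convex function of $s-t$ is submodular in $(s,t)$, so $\Omega_N$ is non-crossing. Let

$$r_m=\begin{cases}m^{-2/(n+4)},&n\le3,\\ (\log m/m)^{1/4},&n=4,\\ m^{-1/n},&n\ge5.\end{cases}$$

**Theorem 3.** *Let $B\ge1$. Suppose that $|y|\le1$ almost surely, that $\|f_{\rho,\tau}\|_{C^2(X)}\le B$, and that $\rho_X$ has a density at most $B$. Suppose that each $\rho(\cdot|x)$ has a density which is at most $B$, and at least $1/B$ within distance $1/B$ of $f_{\rho,\tau}(x)$. For $m\ge2$ take $\lambda=r_m$, $\Omega=\Omega_N$ with $N=\lceil1/r_m\rceil$, and $0\le\varepsilon\le r_m$. Then*

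$$E\|f_{z,\tau}-f_{\rho,\tau}\|_{\mathbf x}+E\|f_{z,\tau}-f_{\rho,\tau}\|_{L^1_{\rho_X}}\le Cr_m,$$

*where $C$ depends only on $n,\tau,B$.*

For large $B$ these assumptions cover all the models of Theorem 2. Hence $r_m$ is the optimal rate of non-crossing regularization in $\|\cdot\|_{\mathbf x}$, up to $(\log m)^{1/4}$ when $n=4$, and additional smoothness does not improve it. Unrestricted estimators learn $C^s$ quantile functions at the rate $m^{-s/(2s+n)}$ [5]. So the guarantee costs a power of $m$ for every $s>2$, and for $n\ge5$ already when $s>n/(n-2)$.

The bound (5) concerns the sample points, and therefore also the uniform norm. We do not claim it in $L^1_{\rho_X}$. Sorting and jointly constrained fitting are not of the form (1), and Theorem 2 does not restrict them.

Our last result concerns the two standard kernel schemes.

**Theorem 4.** *Let $\varepsilon\ge0$.*

*(a) Suppose that for some points $s_1,\dots,s_k$ the matrix $G=(K(s_i,s_j))$ is invertible, and that a row of $G^{-1}$ has two nonzero entries of the same sign. This holds for every continuous strictly positive definite kernel. Then for each $q\ge1$ there are a sample, a parameter $\lambda$ and levels $\tau<\tau'$ such that all solutions of the scheme (1)–(2) satisfy $f_{z,\tau}(x_i)>f_{z,\tau'}(x_i)$ for some $i$.*

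*(b) If $n\ge2$ and $K$ is a Mercer kernel with $H_K$ dense in $C(X)$, then $\|f\|_K^2$ is not non-crossing.*

Part (b) fails for $n=1$. For the kernel $e^{-|x-t|}$ we have $2\|f\|_K^2=f(0)^2+f(1)^2+\int_0^1(f^2+f'^2)$, which satisfies (3) with equality.

## 3 Characterization of Non-Crossing Regularizers

Let $\Phi:\mathbb R^k\to[0,\infty]$ be proper and convex, with compact sublevel sets. For $t>0$ put

$$\Phi_t(b)=\min_v\Big\{\frac1{2t}|v-b|^2+\Phi(v)\Big\},$$

and let $J_t(b)$ be the minimizer. We use three standard facts: $J_t$ is nonexpansive, $\nabla\Phi_t(b)=(b-J_t(b))/t$, and $\Phi_t\to\Phi$ pointwise as $t\to0$.

**Lemma 1.** *Let $s_1,\dots,s_k$ be distinct points and $w$ a probability vector with positive rational entries. Regard (1) as a problem for $v=(f(s_j))_j$ with penalty $\Phi(v)$. Suppose that the property in Definition 2 holds for all samples in which each $s_j$ has relative frequency $w_j$. Then $J_t(b)\le J_t(b+hw)$ for all $b\in\mathbb R^k$ and $t,h>0$.*

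**Proof.** Let $I_j$ be the interval with center $b_j$ and length $Rw_j$. Consider the distribution under which $x=s_j$ with probability $w_j$, and $y$ is then uniform on $I_j$. When $v_j\pm\varepsilon\in I_j$, the derivative of its expected loss with respect to $v_j$ is

$$\frac1R\Big[v_j-b_j-\big(\tau-\tfrac12\big)(Rw_j-2\varepsilon)\Big].$$

Take $\lambda=t/R$ and $\tau=\frac12+h/R$, and put $b'=b+hw-2h\varepsilon R^{-1}\mathbf 1$. For large $R$, the regularized risk agrees near $J_t(b')$ with $R^{-1}[\frac12|v-b'|^2+t\Phi(v)]$ up to a constant. By convexity, $J_t(b')$ is its unique minimizer. In the same way, $J_t(b)$ is the unique minimizer at level $\frac12$.

Now take samples of growing size with frequencies $w_j$, in which the responses at $s_j$ are equally spaced in $I_j$. Their empirical losses converge uniformly to the expected loss. Their minimizers lie in a fixed sublevel set of $\Phi$, so they converge to the unique minimizers just found. Hence $J_t(b)\le J_t(b')$. Let $R\to\infty$. ∎

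The passage below from order-preserving resolvents to submodularity is a finite-dimensional case of Barthélemy's theorem [1]. We include the argument.

**Proof of Theorem 1.** For a finite set $S\subset X$ define the trace

$$\Phi^S(v)=\min\{\Omega(f):f|_S=v\}.$$

It is proper and convex. Its sublevel sets are the images of those of $\Omega$, so they are compact.

Suppose that $\Omega$ is non-crossing, and let $\Phi=\Phi^S$. Lemma 1 applies to every $w$, so by continuity $J_t$ preserves order. Therefore $\partial_j\Phi_t(b)$ is nonincreasing in $b_i$ for $i\ne j$. Given $u,v$, the vectors $d=(u-v)_+$ and $v-u\wedge v$ are nonnegative and have disjoint supports. Thus

$$\Phi_t(u\vee v)-\Phi_t(v)=\int_0^1\nabla\Phi_t(v+sd)\cdot d\,ds\le\int_0^1\nabla\Phi_t(u\wedge v+sd)\cdot d\,ds=\Phi_t(u)-\Phi_t(u\wedge v).$$

Letting $t\to0$ shows that $\Phi^S$ is submodular. The numbers $\Phi^S(f|_S)$ increase with $S$. Their supremum is $\Omega(f)$, because the sublevel sets of $\Omega$ are closed under pointwise convergence. This gives (3).

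Conversely, assume (3). Let $\tau\le\tau'$ and $y_i\le y_i'$, and call the two objectives $\mathcal J$ and $\mathcal J'$. Each function $s\mapsto\psi^{(\varepsilon)}_\tau(s-y_i)-\psi^{(\varepsilon)}_{\tau'}(s-y_i')$ is nondecreasing. Hence

$$\mathcal J(f\wedge g)+\mathcal J'(f\vee g)\le\mathcal J(f)+\mathcal J'(g).$$

So if $f$ minimizes $\mathcal J$ and $g$ minimizes $\mathcal J'$, then $f\vee g$ minimizes $\mathcal J'$. Taking $\mathcal J=\mathcal J'$, the compact set of minimizers is closed under $\vee$, and it has a largest element by the finite intersection property. Taking $g$ to be the largest minimizer of $\mathcal J'$ gives $f\le g$. ∎

**Proof of Theorem 4.** (a) Let $a_r$ be the rows of $G^{-1}$. On samples with frequencies $w$, it is optimal to split each coefficient equally among the copies of its center. The penalty (2) then becomes

$$\Phi(v)=\sum_rw_r^{1-q}|a_r\cdot v|^q.$$

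Choose $l$ and $i\ne j$ with $a_{li}a_{lj}>0$, labeled so that $i\ne l$. Write $\mathbf e_i$ for the unit vectors. Suppose that the conclusion fails, so that Lemma 1 applies.

If $q=1$, then $\Phi$ does not depend on $w$, and it is submodular by the preceding proof. Choose $v$ with $a_l\cdot v=0$ and $a_r\cdot v\ne0$ for $r\ne l$. For small $h>0$, the pair $v$ and $v+h(\mathbf e_i/|a_{li}|-\mathbf e_j/|a_{lj}|)$ violates (3) by $2h$.

If $q>1$, take a small rational $\eta>0$. Put $w_l=\eta^2$, put $w_r=\eta$ for $r\ne i,l$, and give the remaining mass to $w_i$. Let $t=\eta^{3(q-1)/2}$. As $\eta\to0$, the coefficient of $|a_l\cdot v|^q$ in $t\Phi$ tends to infinity and the other coefficients tend to zero. So $J_t(w)$ tends to the orthogonal projection of $\mathbf e_i$ onto $a_l^\perp$. Its $j$th coordinate is $-a_{li}a_{lj}/|a_l|^2<0$, which contradicts $J_t(w)\ge J_t(0)=0$.

Finally, if $K$ is continuous and strictly positive definite, choose three points so close that $G$ has positive entries. If every row of the positive definite matrix $G^{-1}$ contained a zero, then $G^{-1}$, and hence $G$, would be block diagonal after a permutation. So some row has three nonzero entries, and two of them have the same sign.

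(b) We use the fact that points in the plane have zero capacity, which also underlies [11]. Suppose that $\|\cdot\|_K^2$ is submodular. Density of $H_K$ makes the Gram matrix $G$ of every finite set $S$ invertible. The trace $\Phi^S(v)=v^TG^{-1}v$ is submodular, so $G^{-1}$ has nonpositive off-diagonal entries.

Fix an interior point $x_0$. The function $\phi=K(\cdot,x_0)$ is positive on a closed two-dimensional disc centered at $x_0$, which we identify with the unit disc. Choose $f_1,f_2\in H_K$ such that $\Gamma=(f_1,f_2)/\phi$ satisfies $|\Gamma(x)-x|\le\frac12$ there. By Brouwer's fixed point theorem, for each $|b|\le\frac12$ there is a point $x_b$ with $\Gamma(x_b)=b$. Let $b$ range over a square grid in $\{|b|\le\frac12\}$, and let $S$ consist of $x_0$ and the points $x_b$.

Since $G^{-1}(\phi|_S)$ is the unit vector at $x_0$,

$$\Phi^S(\phi g)=\phi(x_0)g(x_0)^2+\sum_{\{s,t\}\subset S}\gamma_{st}(g(s)-g(t))^2,\qquad\gamma_{st}=-(G^{-1})_{st}\phi(s)\phi(t)\ge0.$$

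In particular $\sum\gamma_{st}|\Gamma(s)-\Gamma(t)|^2\le\|f_1\|_K^2+\|f_2\|_K^2$. Take $\chi\in C_c^1(\mathbb R^2)$ with $\chi(0)=1$, and put $g_b=\chi(\Gamma-b)$. The reproducing property gives $\phi(x_b)^2\le K(x_b,x_b)\Phi^S(\phi g_b)$. Average over $b$, and bound each difference $g_b(s)-g_b(t)$ by integrating $\nabla\chi$ along a segment. This yields

$$1\le C\sup_{a\in\mathbb R^2}\ \operatorname{average}_b\big(\chi(a-b)^2+|\nabla\chi(a-b)|^2\big),$$

with $C$ independent of $\chi$ and of the grid. Refining the grid gives $1\le C'\int(\chi^2+|\nabla\chi|^2)$ for all such $\chi$. This is impossible, because point evaluation is unbounded in the norm of $H^1(\mathbb R^2)$. ∎

## 4 Lower Estimates for the Error

In this section $c$ and $C$ denote positive constants depending only on $n,\tau,\varphi$.

**Proof of (4).** Since $\sqrt\varphi$ is Lipschitz and compactly supported,

$$\int\big(\sqrt{\varphi(t-s)}-\sqrt{\varphi(t)}\big)^2dt\le C_1s^2.$$

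The squared Hellinger distance is subadditive on products. So shifting the responses by a vector $(d_i)$ changes their law by at most $(C_1\sum d_i^2)^{1/2}$ in total variation.

Put $h=m^{-1/(n+4)}$, and fix $0<\gamma\le1/(4n)$ with $2^{n+2}C_1\gamma^2\le\frac14$. Condition on the inputs. Call $x\in X$ *good* if at most $2^{n+2}h^{-4}$ inputs lie within distance $h$ of it. For a good $x$, let

$$g(t)=\gamma(h^2-|t-x|^2).$$

If $p\in\frac12\mathcal P_2$, then $p+g\in\mathcal P_2$. By Theorem 1 the event $W=\{f_{z,\tau}(x)\ge p(x)+\gamma h^2/2\}$ is increasing in the responses. Moreover $C_1\sum_ig_+(x_i)^2\le\frac14$. Hence

$$\Pr\nolimits_{p+g}(W)\le\Pr\nolimits_{p+g_+}(W)\le\Pr\nolimits_p(W)+\tfrac12.$$

The error at $x$ is at least $\gamma h^2/2$ on $W$ when the target is $p$, and off $W$ when the target is $p+g$. So the conditional mean absolute errors satisfy

$$R(p,x)+R(p+g,x)\ge\gamma h^2/4.$$

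Integrate over $p\in\frac12\mathcal P_2$ with respect to Lebesgue measure on the coefficients. By translation invariance, the average of $R(p,x)$ over $\mathcal P_2$ is at least $ch^2$.

Now let $x$ be either an input or an independent uniform point. The expected number of inputs within distance $h$ of it is at most $1+m(2h)^n\le2^{n+1}h^{-4}$. So $x$ is good with probability at least $\frac12$, which proves (4) in both norms. Only monotonicity in the responses was used, and $\pi$ preserves it. ∎

The bound (5) rests on two lemmas. For a real submodular function $F$ on the subsets of a finite set $T$, consider its connectivity function

$$\kappa(U)=F(U)+F(T\setminus U)-F(T)-F(\emptyset).$$

It is nonnegative, submodular and invariant under complementation. The essential feature of the next bound is that it does not depend on how many set operations are needed to form $U$.

**Lemma 2.** *If $U$ belongs to the algebra of sets generated by $H_1,\dots,H_r$, then $\kappa(U)\le2\sum_j\kappa(H_j)$.*

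**Proof.** Given $H$, define

$$F'(U)=F(U\cap H)+F(U\cup H)-F(H).$$

This function is submodular, satisfies $F'\le F$, and agrees with $F$ at $\emptyset$ and $T$. Adding the two inequalities

$$F(U)+F(\emptyset)\le F(U\cap H)+F(U\setminus H),$$

$$F(U\setminus H)+F(T)\le F(U\cup H)+F(T\setminus H)$$

gives $F\le F'+\kappa(H)$. Thus the connectivity function of $F'$ satisfies $0\le\kappa'\le\kappa\le\kappa'+2\kappa(H)$. Substitution shows that $\kappa'(H)=0$.

Apply this construction successively with $H_1,\dots,H_r$. The final connectivity function $\kappa^*$ vanishes on every $H_j$, and $\kappa\le\kappa^*+2\sum_j\kappa(H_j)$. The sets on which $\kappa^*$ vanishes are closed under complements and unions, so $\kappa^*(U)=0$. ∎

Below, a number also denotes the corresponding constant vector.

**Lemma 3.** *Let $\Psi:\mathbb R^m\to[0,\infty)$ be convex and submodular, and let $u^1,\dots,u^n\in[0,1]^m$. Suppose that*

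$$\Psi(t+\sigma u^j)\le\eta\qquad\text{for }|t|\le2,\ \sigma\in\{-1,0,1\},\ 1\le j\le n.\tag{7}$$

*Let $a=1/M$ with $M\in\mathbb N$. For $b\in\{0,\dots,M-1\}$, call $\{i:u_i^j>ba\}$ a cut if no coordinate of $u^j$ lies in $(ba,(b+1)a)$. Then there is $t\in[0,1]$ such that*

$$\Psi(t+a\mathbf 1_U)\le(20n+2)\eta$$

*for every $U$ in the algebra generated by the cuts.*

**Proof.** Put $t_l=la$. For a vector $v$, let $v_{[l]}=t_l\vee(v\wedge t_{l+1})$. Splitting $v$ successively at the levels $t_k,\dots,t_{k'}$ and using submodularity gives

$$\Psi(v\wedge t_k)+\sum_{l=k}^{k'-1}\Psi(v_{[l]})+\Psi(v\vee t_{k'})\le\Psi(v)+\sum_{l=k}^{k'}\Psi(t_l).$$

For each vector $v$ in (7) and $0\le k<k'\le M$, it follows that

$$\sum_{l=k}^{k'-1}\big[\Psi(v_{[l]})-\Psi(t_l)\big]\le2\eta,\qquad\sum_{l=k}^{k'-1}\big[\Psi(v_{[l]})-\Psi(t_{l+1})\big]\le2\eta.\tag{8}$$

Fix $j$ and put $r_b=0\vee((u^j-ba)\wedge a)$. If $v=da+u^j$, then $v_{[l]}=t_l+r_{l-d}$. If $v=(d+1)a-u^j$, then $v_{[l]}=t_{l+1}-r_{d-l}$.

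In the square $0\le l,b<M$, apply the first inequality of (8) along each diagonal $l-b=d$, and the second along each antidiagonal $l+b=d$. There are fewer than $2M$ of each. Hence

$$\sum_{l,b}\Delta^j_{l,b}\le8M\eta,\qquad\text{where}\quad\Delta^j_{l,b}=\Psi(t_l+r_b)+\Psi(t_{l+1}-r_b)-\Psi(t_l)-\Psi(t_{l+1}).$$

By convexity, $\Delta^j_{l,b}\ge-\beta_l$, where

$$\beta_l=\Psi(t_l)+\Psi(t_{l+1})-2\Psi(t_l+a/2)\ge0.$$

A convex function of one variable with values in $[0,\eta]$ has total variation at most $2\eta$, so $\sum_l\beta_l\le2\eta$. Therefore the sum of $\Delta^j_{l,b}$ over all $l$, and over those $b$ that give cuts, is at most $10M\eta$.

Sum over $j$. For some $l$, the total of $\Delta^j_{l,b}$ over the pairs $(j,b)$ that give cuts is at most $10n\eta$. Set $F(U)=\Psi(t_l+a\mathbf 1_U)$. For a cut $H$ we have $r_b=a\mathbf 1_H$, so $\Delta^j_{l,b}=\kappa(H)$. By Lemma 2 and $F\ge0$,

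$$F(U)\le\kappa(U)+2\eta\le(20n+2)\eta.\qquad\blacksquare$$

**Proof of (5).** We use only the $4n+1$ targets

$$\mathcal F=\{0\}\cup\{(\pm2\pm x^{(j)})/6:1\le j\le n\}\subset\mathcal P_1,$$

where $x^{(j)}$ is the $j$th coordinate. Choose $\varepsilon_0,\theta>0$ such that $\Pr(\zeta>2\varepsilon_0)\ge\theta$ and $\Pr(\zeta<-2\varepsilon_0)\ge\theta$.

Condition on the inputs, which are almost surely distinct, and let $E$ denote expectation over the noise. Identify functions with their vectors of values. Put $\langle u,v\rangle=\frac1m\sum u_iv_i$ and $\psi=\psi^{(\varepsilon)}_\tau$. Let $\Phi$ be the trace of $\lambda\Omega$ on the inputs. It is convex and submodular.

Let $v^p$ be the fitted vector for the responses $p+\zeta$. Put

$$e^p=v^p-p,\qquad\delta=\sum_{p\in\mathcal F}E\|e^p\|_{\mathbf x}.$$

The optimal value $V(y)$ of (1) is a finite convex function of $y$, so $\xi^p=m\nabla V(p+\zeta)$ exists almost surely. For responses $p+\zeta+d$, compare the optimum with the candidates $v^p+d$ and $v^p$. This gives

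$$\Phi(v)\ge\Phi(v^p)+\langle\xi^p,v-v^p\rangle\ \text{ for all }v,\qquad-\xi_i^p\in\partial\psi(e_i^p-\zeta_i).\tag{9}$$

In particular $\xi_i^p\in[\tau-1,\tau]$. Put $\xi_i^*=-\psi'(-\zeta_i)$.

*Step 1: accurate fits have accurate subgradients.* If $\xi_i^p\ne\xi_i^*$, then $\zeta_i$ lies within $|e_i^p|$ of $\varepsilon$ or $-\varepsilon$. When $|\zeta_i|>2\varepsilon_0$, this forces $|e_i^p|\ge\varepsilon_0$.

For the other case, fix the remaining noise variables and write $E_i$ for expectation over $\zeta_i$. By Theorem 1, $e_i^p$ is nondecreasing in $\zeta_i$. Hence $|e_i^p|\le E_i|e_i^p|/\theta$ whenever $|\zeta_i|\le2\varepsilon_0$.

Together, the two cases bound the conditional probability of $\xi_i^p\ne\xi_i^*$ by $(\varepsilon_0^{-1}+4\|\varphi\|_\infty/\theta)E_i|e_i^p|$. Therefore

$$E\|\xi^p-\xi^*\|_{\mathbf x}\le C\delta\qquad(p\in\mathcal F).\tag{10}$$

*Step 2: the penalty is small near affine functions.* Let $\ell_\zeta(v)=\Phi(v^0)+\langle\xi^0,v-v^0\rangle$ be the random affine minorant of $\Phi$ from (9), and let $\bar\ell=E\ell_\zeta$. Define

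$$\Psi(u)=\inf_v\big\{\Phi(v)-\bar\ell(v)+\|v-u\|_{\mathbf x}\big\}.$$

The expression in braces is nonnegative, and it is jointly convex and submodular in $(v,u)$. So $\Psi$ is nonnegative, convex and submodular. It is also finite, 1-Lipschitz for $\|\cdot\|_{\mathbf x}$, and does not depend on the noise.

For $p\in\mathcal F$, (9) gives

$$\Phi(v^p)\le\Phi(v^0)+\langle\xi^p,p\rangle+\|e^p\|_{\mathbf x}+\|e^0\|_{\mathbf x}.$$

Insert $v=v^p$ in the definition of $\Psi(p)$ and take expectations. With (10) we obtain

$$\Psi(p)\le\langle E\xi^p-E\xi^0,p\rangle+5\delta\le C\delta.\tag{11}$$

By convexity, $\Psi\le C\delta$ on the convex hull of $\mathcal F$. In the other direction, $\Phi\ge\ell_\zeta$ and $|\xi_i^0-E\xi_i^0|\le1$, so almost surely

$$\Psi(u)\ge\ell_\zeta(u)-\bar\ell(u)\qquad\text{for all }u.\tag{12}$$

*Step 3: the penalty is small near rough functions.* Put $N=\lceil(2m)^{1/n}\rceil$ and $a=1/(kN)$, where the integer $k\ge2$ is fixed below. Obtain $u^j$ from the vector $x^{(j)}$ by moving each coordinate that lies in an interval $[b/N,b/N+a)$, $0\le b<N$, to the right endpoint of that interval. Let

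$$\omega=\sum_j\|u^j-x^{(j)}\|_{\mathbf x}.$$

By (11) and the Lipschitz property, the function $v\mapsto\Psi(v/6)$ satisfies (7) with $\eta=C\delta+\omega$.

Every set $\{i:x_i^{(j)}\ge b/N\}$ is a cut. Let $I$ be the set of indices whose input is alone in its grid cube of side $1/N$. Every subset of $I$ lies in the algebra generated by the cuts. Lemma 3 therefore gives a number $t$, not depending on the noise, such that

$$\Psi\big((t+a\mathbf 1_U)/6\big)\le(20n+2)(C\delta+\omega)\qquad\text{for all }U\subset I.\tag{13}$$

*Step 4: rough functions fit the noise.* Take $U=\{i\in I:\zeta_i>2\varepsilon_0\}$. For $i\in U$ we have $\xi_i^*=\tau$, whereas $E\xi_i^*\le\tau-\theta$. Also $\ell_\zeta(t/6)-\bar\ell(t/6)$ has mean zero. So (12) and (10) give

$$E\Psi\big((t+a\mathbf 1_U)/6\big)\ge\frac a6E\langle\xi^0-E\xi^0,\mathbf 1_U\rangle\ge\frac{a\theta^2|I|}{6m}-C\delta.$$

Combine this with (13) and average over the inputs. The mean of $|I|$ is at least $m(1-m/N^n)\ge m/2$, and the mean of $\omega$ is at most $na/k$. Hence

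$$\frac{a\theta^2}{12}\le C\sum_{p\in\mathcal F}E_p\|f_{z,\tau}-p\|_{\mathbf x}+\frac{(20n+2)na}{k}.$$

Choose $k=\lceil24n(20n+2)/\theta^2\rceil$. The last term is then at most half of the left side. Since $a\ge cm^{-1/n}$, this proves (5) and completes the proof of Theorem 2. ∎

## 5 Error Bound and Convergence Rates

We prove Theorem 3 by comparing the fit with a linear smoother. The comparison uses the $L^1$ method of Brezis and Strauss [4] and the stability argument of Bousquet and Elisseeff [3].

Write $f^*=f_{\rho,\tau}$ and $f_z=f_{z,\tau}$, and recall that $\lambda=r_m$. Constants now depend only on $n,\tau,B$. Give the functions that are constant on cubes the inner product of $L^2(dx)$. Then $\Omega_N(f)=\langle f,Af\rangle$, where

$$(Af)_Q=f_Q+N^2\sum_{Q':\,Q'\sim Q}(f_Q-f_{Q'}).$$

For $x\in Q$ let $\delta_x=N^n\mathbf 1_Q$. Then $\langle\delta_x,f\rangle=f(x)$, and $\int\langle\delta_x,T\delta_x\rangle dx=\operatorname{tr}T$ for every linear operator $T$. Put

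$$R=(I+2\lambda A)^{-1},\qquad\beta(x)=\frac{\langle\delta_x,A^{-1}\delta_x\rangle}{2m\lambda}.$$

**Lemma 4.** *We have $\operatorname{tr}R^2\le Cm\lambda^2$ and $\int\beta\,d\rho_X\le C\lambda$.*

**Proof.** The eigenvalues of $A$ are

$$1+4N^2\sum_{j=1}^n\sin^2\frac{\pi k_j}{2N}\ \ge\ 1+4|k|^2,\qquad k\in\{0,\dots,N-1\}^n.$$

Summing, and using $N\le2/\lambda$, gives the following bounds up to constants.

| | $n\le2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|
| $\operatorname{tr}R^2$ | $\lambda^{-n/2}$ | $\lambda^{-3/2}$ | $\lambda^{-2}\log m$ | $\lambda^{2-n}$ |
| $\operatorname{tr}A^{-1}$ | $\log m$ | $\lambda^{-1}$ | $\lambda^{-2}$ | $\lambda^{2-n}$ |

By the definition of $r_m$, each entry is at most $Cm\lambda^2$. Finally, $\int\beta\,d\rho_X\le B\operatorname{tr}A^{-1}/(2m\lambda)$. ∎

The objective is strictly convex, and its minimizer satisfies

$$2\lambda Af_z=\frac1m\sum_i\xi_i\delta_{x_i},\qquad-\xi_i\in\partial\psi^{(\varepsilon)}_\tau(f_z(x_i)-y_i).\tag{14}$$

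If the vector $(\xi_i)$ is not unique, take the one of least Euclidean norm. In this section put $\zeta_i=y_i-f^*(x_i)$ and $\xi_i^*=\tau-\mathbf 1\{\zeta_i\le0\}$. Given the inputs, the $\xi_i^*$ are independent and have mean zero.

**Proposition 1.** *Under the assumptions of Theorem 3, $\frac1m\sum_iE|\xi_i-\xi_i^*|\le C\lambda$.*

**Proof.** Let $f_0$ take on each cube the value of $f^*$ at its center. Then $\|f_0-f^*\|_\infty\le C\lambda$. On interior cubes $|Af_0|\le C$, since $f^*\in C^2$. On boundary cubes, whose total volume is at most $2n/N$, we have $|Af_0|\le CN$. Hence $\|Af_0\|_{L^1}\le C$.

Let $u=\frac1m\sum_j\xi_j^*R\delta_{x_j}$. By Lemma 4,

$$E\|u\|_{L^2}^2\le\frac Bm\operatorname{tr}R^2\le C\lambda^2.$$

The same bound holds when the $i$th summand is removed, and the remaining sum is independent of $x_i$. The $i$th summand contributes at most $\beta(x_i)$ to $|u(x_i)|$, because $0\le R\le(2\lambda A)^{-1}$. Thus also $E|u(x_i)|\le C\lambda$.

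Put $g=f_0+u$ and $d=f_z-g$. By (14),

$$2\lambda Ad=\frac1m\sum_i(\xi_i-\xi_i^*)\delta_{x_i}+u-2\lambda Af_0.$$

The sign function is nondecreasing, so $\langle Ad,\operatorname{sgn}d\rangle\ge0$. Therefore

$$\frac1m\sum_i(\xi_i^*-\xi_i)\operatorname{sgn}d(x_i)\le\|u\|_{L^1}+C\lambda.\tag{15}$$

Call $i$ *regular* if $|\zeta_i|>|g(x_i)-f^*(x_i)|+\varepsilon$. For such $i$ the loss is differentiable at $g(x_i)-y_i$, with derivative $-\xi_i^*$. By monotonicity of the subdifferential, the $i$th term in (15) then equals $|\xi_i-\xi_i^*|$. For any other $i$, that term is at least $|\xi_i-\xi_i^*|-2$.

The function $g$ depends only on the inputs and the variables $\xi_j^*$. Given these, $\zeta_i$ has a density at most $B/\min\{\tau,1-\tau\}$. So the probability that $i$ is not regular is at most

$$C\big(E|g(x_i)-f^*(x_i)|+\varepsilon\big)\le C\lambda.$$

Taking expectations in (15) proves the proposition. ∎

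**Proof of Theorem 3.** Let $f^{(i)}$ minimize the objective with the $i$th loss term deleted. The projection $\pi$ increases neither the loss nor $\Omega_N$, so $|f^{(i)}|\le1$ by uniqueness. Strong convexity of the two objectives gives

$$2\lambda\,\Omega_N(f_z-f^{(i)})\le\frac1m|f_z(x_i)-f^{(i)}(x_i)|.$$

Since $f(x)^2\le\langle\delta_x,A^{-1}\delta_x\rangle\,\Omega_N(f)$, it follows that

$$|f_z(x)-f^{(i)}(x)|\le\sqrt{\beta(x)\beta(x_i)}\qquad(x\in X).\tag{16}$$

Let $D_i=|f^{(i)}(x_i)-f^*(x_i)|$, so that $D_i\le2$. Suppose that $\zeta_i$ has the sign of $f^{(i)}(x_i)-f^*(x_i)$ and that $0<|\zeta_i|<D_i-\beta(x_i)-\varepsilon$. By (16), $y_i$ then lies between $f^*(x_i)$ and $f_z(x_i)$, at distance more than $\varepsilon$ from the latter. In that case $|\xi_i-\xi_i^*|=1$.

The function $f^{(i)}$ does not depend on $(x_i,y_i)$. Given $x_i$ and the other observations, the event just described therefore has probability at least

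$$\frac1B\min\Big\{(D_i-\beta(x_i)-\varepsilon)_+,\frac1B\Big\}\ge\frac{D_i-\beta(x_i)-\varepsilon}{2B^2}.$$

Proposition 1 and Lemma 4 now give $\frac1m\sum_iED_i\le C\lambda$. By (16),

$$E\|f_z-f^*\|_{\mathbf x}\le\frac1m\sum_iE\big(D_i+\beta(x_i)\big)\le C\lambda.$$

Independence also gives $ED_i=E\|f^{(i)}-f^*\|_{L^1_{\rho_X}}$. Using (16) once more,

$$E\|f_z-f^*\|_{L^1_{\rho_X}}\le\frac1m\sum_iED_i+\int\beta\,d\rho_X\le C\lambda.$$

Since $\lambda=r_m$, the theorem follows. ∎
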